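# On the Best Exponential Rate for the Power of FDR Controlling Procedures under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Palejev and Savov proved that the probability that the power of the Benjamini–Hochberg (BH) procedure misses a target below its limit is exponentially small in the number of tests. We determine how small this probability can be for any procedure that controls the false discovery rate under independence. The model has independent $p$-values, uniform nulls, and a fixed proportion of alternatives whose common density has an integrable logarithm. We prove a lower bound with a finite exponent, given by a variational formula, and we construct procedures that attain this exponent. BH has the best exponent among procedures that share its guarantee and reject the smallest $p$-values. Without the second restriction it does not. Under a regularity condition satisfied by the usual Beta alternatives, a randomized procedure tuned to the model and the target has the same guarantee and a strictly larger exponent, for every positive target below the limit. For strictly decreasing densities the ratio of the two exponents tends to one as the target approaches the limit, but it is unbounded over models and levels.

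**Keywords:** multiple hypothesis testing; Benjamini–Hochberg procedure; power; error exponent; lower bound

## 1. Introduction

A study that tests thousands of genes is usually planned around two requirements. The false discovery rate (FDR) must not exceed a level $\alpha$, and with high probability a prescribed proportion $l$ of the real effects must be found. The first requirement is commonly met by the BH procedure [1]. Out of $m$ $p$-values it rejects the $j$ smallest, where $j$ is the last index whose order statistic is at most $\alpha j/m$.

Palejev and Savov [2] addressed the second requirement. For independent tests, under a monotonicity condition on the alternative, they bounded the probability that the power of BH falls below $l$. Their bound is exponentially small in $m$ whenever $l$ is below the limiting power.

Such a bound can be improved by analysing BH more closely or by using another procedure. A lower bound for all FDR controlling procedures limits both kinds of improvement. In this work we find the lower bound with the exact exponent. As in [2], the $p$-values are independent, the nulls are uniform and the alternatives have a common law. We assume that this law has a density with an integrable logarithm.

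In more detail, Theorems 1 and 2 identify the best exponent under two guarantees. One is $\mathrm{FDR}\le\alpha$. The other is the stronger guarantee of BH, in which $\alpha$ is multiplied by the proportion of true nulls. Among procedures that reject the smallest $p$-values, BH is optimal under its own guarantee, and one explicit adaptive procedure is optimal under the weaker guarantee.

When the alternative density is decreasing, one would expect no gain from rejecting a $p$-value while accepting a smaller one. Theorem 3 shows that there is a gain. For a class of alternatives containing $B(a,b)$ with $a<1\le b$, and for every positive target below the limit, BH is beaten by an exponential factor without weakening its guarantee. The better procedure is tuned to the planned model and target, but its FDR control does not depend on that model being correct. For strictly decreasing densities in this class, Theorem 4 shows that the relative gain in the exponent vanishes near the limiting power. Proposition 3 shows that it can be arbitrarily large for suitable densities and small $\alpha$. Earlier work is discussed in Section 5.

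## 2. Main Results and Their Proofs

### 2.1. Some Preliminary Notation

Fix $\alpha,\gamma,l\in(0,1)$ and put $\kappa=1-\gamma$. A *procedure* maps $p$-values $X_1,\dots,X_m$, and possibly independent auxiliary randomness, to a set $\mathcal R$ of rejected indices. Let $R=|\mathcal R|$ and let $S$ be the number of alternatives in $\mathcal R$, so that $\mathrm{FDR}=\mathbb E[(R-S)/(R\vee1)]$. A procedure is *ordered* if $j\in\mathcal R$ and $X_i<X_j$ imply $i\in\mathcal R$. We write $H_m$ for the empirical c.d.f. of the $p$-values.

A *configuration* consists of independent $p$-values, of which some number $n_0$ are true nulls and uniform, while the others have arbitrary laws. We consider two guarantees:

- **(A)** $\mathrm{FDR}\le\alpha$ in every configuration;
- **(B)** $\mathrm{FDR}\le\alpha n_0/m$ in every configuration.

BH is ordered and satisfies (B), see [1].

Power is evaluated in the following model, whose law is denoted by $\mathbb P$. There are $m_1$ alternatives, with $m_1/m\to\kappa$. Their positions form a uniformly random set, which is immaterial for procedures that treat the indices symmetrically. Given the positions, the $p$-values are independent, the nulls are uniform and the alternatives have density $g$. Throughout we assume
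$$\int_0^1|\ln g|<\infty .$$
The power is $S_m^*=S/m_1$.

In the *two-group model* each hypothesis is independently an alternative with probability $\kappa$. Our model is the two-group model conditioned on having $m_1$ alternatives, an event of probability $e^{-o(m)}$.

All densities are on $[0,1]$, their c.d.f.s are denoted by the corresponding capital letters, and functions equal a.e. are identified. Let $D(q\|p)=\int q\ln(q/p)$, and let $d(x,y)$ be the relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(y)$. For real $u$ set
$$k=\gamma+\kappa g,\qquad h=\frac{\kappa g}{k},\qquad \psi_u=\ln(1-h+he^u),\qquad h_u=\frac{\partial\psi_u}{\partial u}.$$
A *splitting* of a density $q$ is a pair of densities with $q=\gamma q_0+\kappa q_1$. Its *cost* is
$$C(q_0,q_1)=\gamma D(q_0\|1)+\kappa D(q_1\|g)=D(q\|k)+\int q\,d(\kappa q_1/q,h).\tag{1}$$

### 2.2. The Exponent and Its General Properties

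Put $c_A(q)=\operatorname{ess\,inf}q$ and $c_B(q)=1$. We write $c(q)$ for the one corresponding to the guarantee in use. A measurable $\varphi:[0,1]\to[0,1]$ is *admissible* for $q$ if
$$\varphi=0\qquad\text{or}\qquad c(q)\int\varphi<\alpha\int\varphi q .$$
Here $q$ describes the appearance of the data, and $\varphi(x)$ is the fraction of the $p$-values near $x$ that are rejected. Define
$$\Phi(q,\varphi,u,v)=D(q\|k)+\kappa\big(lu+(1-l)v\big)-\int q\big(\varphi\psi_u+(1-\varphi)\psi_v\big),$$
$$W(q,\varphi)=\sup_{u\le v}\Phi(q,\varphi,u,v),\qquad V(q)=\sup_{\varphi\text{ admissible}}W(q,\varphi),\qquad E(l)=\inf_qV(q).\tag{2}$$

This defines $E_A$ and $E_B$. For ordered procedures we allow only indicators $\varphi=\mathbb I_{[0,t]}$ and write $E_A^\circ$ and $E_B^\circ$. Statements about $V$ and $E$ without indices apply to all four classes of procedures. The smallest of the four exponents is $E_B^\circ$ and the largest is $E_A$.

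We shall also use the form
$$\Phi=\int q\Big(\varphi\ln\frac{q}{\gamma+\kappa e^ug}+(1-\varphi)\ln\frac{q}{\gamma+\kappa e^vg}\Big)+\kappa\big(lu+(1-l)v\big).\tag{3}$$

**Lemma 1.** *Let $D(q\|k)<\infty$ and $r=\int\varphi q$.*

*(i) With $\min\emptyset=\infty$,*
$$W(q,\varphi)=D(q\|k)+\min\int q\big(\varphi\,d(y,h)+(1-\varphi)\,d(z,h)\big),$$
*where $y,z:[0,1]\to[0,1]$ satisfy $\int q\varphi y\le\kappa l$ and $\int q(\varphi y+(1-\varphi)z)=\kappa$. In particular, $W(q,\varphi)<\infty$ implies $r\le\gamma+\kappa l$.*

*(ii) $W(q,\varphi)$ is at most the least cost of a splitting with $\int\varphi q_1\le l$, with equality if $\varphi$ is an indicator. For any $\varphi$, a minimizer in (i) gives a splitting $\kappa q_1=q(\varphi y+(1-\varphi)z)$ of cost at most $W(q,\varphi)$.*

*(iii) If $r<\gamma+\kappa l$, the supremum defining $W$ is attained. At a maximizer, $Y=\int q\varphi h_u$ and $Z=\int q(1-\varphi)h_v$ satisfy*
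$$Y+Z=\kappa,\qquad Y\le\kappa l,\qquad (v-u)(\kappa l-Y)=0.\tag{4}$$
*Consequently $uY+vZ=\kappa(lu+(1-l)v)$.*

**Proof.** The pairs $(y,z)$ form a convex, weakly compact subset of $L^2(Q)^2$, on which the objective is convex and lower semicontinuous. The minimum is therefore a proper, convex, lower semicontinuous function of the right-hand sides of the two constraints, so there is no duality gap. The minimum of $d(y,h)-uy$ is $-\psi_u$, attained at $y=h_u$. Hence the dual problem is $\sup_{u\le v}\Phi$, with $v-u$ the multiplier of the inequality. The constraints give $r-\kappa l\le\int q\varphi(1-y)\le\gamma$. This proves (i). Part (ii) follows from (1) and the convexity of $d(\cdot,h)$.

For (iii), dominated convergence shows that $\Phi(q,\varphi,nu,nv)/n$ tends to
$$\rho_r(u,v)=\kappa\big(lu+(1-l)v\big)-ru_+-(1-r)v_+ .\tag{5}$$
The vectors $(-1,-1),(-1,0),(0,1),(1,1)$ divide $\{u\le v\}$ into three cones, on each of which $\rho_r$ is linear. Its values at these vectors are $-\kappa$, $-\kappa l$, $r-\gamma-\kappa l$ and $-\gamma$. All are negative, so the concave function $\Phi$ attains its supremum. Differentiation in the directions $\pm(1,1)$ and $\pm(1,0)$, where allowed, gives (4). $\square$

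Divide $[0,1]$ into $2^n$ equal cells, closed on the right. Let $f^{(n)}$ be the cellwise average of a function $f$, and let $\Phi_n$ be $\Phi$ with $g$ replaced by $g^{(n)}$. The *histogram* of a distribution is the cellwise constant density with the same cell masses.

**Lemma 2.** *Suppose that $V(q)>\lambda$. Then there are $n$, a cellwise constant $\varphi$, numbers $u\le v$ and $\delta>0$ with the following property. Whenever a c.d.f. $F$ satisfies $\|F-Q\|_\infty\le\delta$, its histogram $f$ satisfies*
$$\Phi_n(f,\varphi,u,v)>\lambda,\qquad\text{and either }\ \varphi=0\ \text{ or }\ c(f)\int\varphi+\delta\le\alpha\int\varphi f.\tag{6}$$
*In the ordered case $\varphi$ has the form $\mathbb I_{[0,t]}$.*

**Proof.** Choose an admissible $\varphi$ and $u\le v$ with $\Phi>\lambda$. In the ordered case we may take $t$ dyadic, by continuity. The cellwise averages of $q,\varphi,g$ converge a.e. and in $L^1$. The integrand in (3) is at least $-(\gamma+\kappa e^vg)$, and the integral of this bound is unchanged by averaging. Fatou's lemma therefore gives $\Phi_n(q^{(n)},\varphi^{(n)},u,v)>\lambda$ for large $n$.

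Moreover $c(q^{(n)})\to c(q)$, $\int\varphi^{(n)}=\int\varphi$ and $\int\varphi^{(n)}q^{(n)}\to\int\varphi q$. So $\varphi^{(n)}$ is admissible for $q^{(n)}$ when $n$ is large. For fixed $n$, all the quantities involved are continuous in the cell masses, which gives $\delta$. $\square$

**Proposition 1.** *The infimum in (2) is attained, and $0\le E(l)\le-\kappa\int\ln g$. We have $E(l)>0$ if and only if $\int\varphi g>l$ for some $\varphi$ admissible for $k$. In the ordered cases,*
$$E^\circ(l)=\min\{C(q_0,q_1):Q_1(\tau(q))\le l\},\tag{7}$$
*where $q=\gamma q_0+\kappa q_1$ and $\tau(q)=\sup\big(\{0\}\cup\{t\le 1:c(q)t<\alpha Q(t)\}\big)$.*

**Proof.** Suppose that $F$ in Lemma 2 has a density $p$. Then $c(p)\le c(f)$ and $\int\varphi p=\int\varphi f$. By the log-sum inequality, $\Phi(p,\varphi,u,v)\ge\Phi_n(f,\varphi,u,v)$. Thus $V(p)>\lambda$, and $V$ is lower semicontinuous for the uniform distance between c.d.f.s.

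Taking $u=v=0$ gives $V\ge D(\cdot\|k)$. The sublevel sets of $D(\cdot\|k)$ are weakly compact. They are also compact for the uniform distance, because their members have continuous c.d.f.s. So the infimum is attained.

It follows that $E(l)=0$ exactly when $V(k)=0$. By Lemma 1(i), this means that $\int\varphi g\le l$ for all admissible $\varphi$. For $q=1$ only $\varphi=0$ is admissible, whence $E(l)\le C(1,1)=-\kappa\int\ln g$.

Finally, $\Phi(q,\mathbb I_{[0,t]},u,v)$ is continuous and non-decreasing in $t$. In the ordered cases this gives $V(q)=W(q,\mathbb I_{[0,\tau(q)]})$, and (7) follows from Lemma 1(ii). $\square$

### 2.3. A Lower Bound for Every Procedure

**Theorem 1.** *Fix one of the four classes of procedures. Every sequence of procedures in this class satisfies*
$$\liminf_{m\to\infty}\frac1m\ln\mathbb P(S_m^*<l)\ge-E(l).$$

**Remark 1.** The procedures may depend on $\gamma$, $g$ and $l$. Since $E(l)$ is finite, even this knowledge cannot make the convergence faster than exponential.

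**Proof of Theorem 1.** *Step 1: a perturbed minimizer.* Take $p$ with $V(p)=E(l)$. For $\epsilon\in(0,1)$ put $q=(1-\epsilon)p+\epsilon$, so that $c(q)=(1-\epsilon)c(p)+\epsilon$. Let $M=-\int\ln\min(\gamma,\kappa g)<\infty$. We claim that
$$c(q)\int\varphi\le\alpha\int\varphi q\tag{8}$$
implies
$$\int\varphi q<\gamma+\kappa l\qquad\text{and}\qquad W(q,\varphi)\le E(l)+\epsilon M.\tag{9}$$
In the ordered case $\varphi$ is understood to be of the form $\mathbb I_{[0,t]}$.

Indeed, (8) gives
$$(1-\epsilon)\Big(\alpha\int\varphi p-c(p)\int\varphi\Big)\ge\epsilon(1-\alpha)\int\varphi,$$
so $\varphi$ is admissible for $p$. By Lemma 1(i), $\int\varphi p\le\gamma+\kappa l<1$. For the same reason the constant $1$ is not admissible for $p$, that is, $c(p)\ge\alpha$. Hence $\int\varphi<\int\varphi p$ unless $\varphi=0$. In both cases $\int\varphi<\gamma+\kappa l$, and the first part of (9) follows.

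Next, $\gamma+\kappa e^ug\ge e^{u_+}\min(\gamma,\kappa g)$. So (3) and (5) give $\Phi(1,\varphi,u,v)\le M+\rho_{\int\varphi}(u,v)\le M$. Convexity of $\Phi$ in $q$ yields the second part of (9). Taking $\varphi=0$ shows in particular that $D(q\|k)<\infty$.

*Step 2: the use of the guarantee.* Let $\mathbb P_q$ be the law under which the $X_i$ are i.i.d. with density $q$. This law can be realized as follows. Each hypothesis is independently a true null with probability $\pi=c_A(q)>0$, and otherwise its $p$-value has density $(q-\pi)/(1-\pi)$.

Given the labels, this is a configuration. The FDR is therefore at most $\alpha$ under (A) and at most $\alpha\pi$ under (B). Given the data, hypothesis $i$ is a true null with probability $\pi/q(X_i)$. In both cases we conclude that
$$T_m=\frac1{R\vee1}\sum_{i\in\mathcal R}\frac{c(q)}{q(X_i)}$$
has $\mathbb E_qT_m\le\alpha$. By Markov's inequality, $\mathbb P_q(T_m\le\alpha+\delta)\ge\delta/2$ for $0<\delta\le1$.

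Let $\mathcal D$ be a countable dense subset of $C[0,1]$, and let $\mathcal F$ consist of $1/q$ and the $\psi_u$ with $u$ rational. Consider the countable family made of $\mathcal D$, $\mathcal F$, $\ln(q/k)$, and all $|f-f'|$ with $f\in\mathcal F$, $f'\in\mathcal D$. Its members are $Q$-integrable. By the law of large numbers and a diagonal argument, there are sets $\Omega_m\subset[0,1]^m$ with $\mathbb P_q(\Omega_m)\to1$ and the following property. Along every sequence of points of $\Omega_m$, the empirical mean of each member of the family converges to its $Q$-mean.

Put $\delta_m=\max\{1/m,4\mathbb P_q(\Omega_m^c)\}$, which tends to zero. For large $m$ the event
$$\mathcal A_m=\{X\in\Omega_m,\ T_m\le\alpha+\delta_m\}$$
has $\mathbb P_q$-probability at least $1/(4m)$.

*Step 3: change of measure.* Sum over the positions of the alternatives and use $\binom m{m_1}^{-1}\ge\kappa^{m_1}\gamma^{m-m_1}$. This gives $\mathbb P(S_m^*<l)\ge\mathbb E_q[L(X,\mathcal R);\mathcal A_m]$, where
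$$L(x,\mathcal R)=\prod_{i=1}^m\frac{k(x_i)}{q(x_i)}\cdot\Pr\Big(\sum_{i=1}^m\theta_i=m_1,\ \sum_{i\in\mathcal R}\theta_i<lm_1\Big)$$
and the $\theta_i$ are independent Bernoulli$(h(x_i))$ variables. Take any sequence of pairs $(x,\mathcal R)$ satisfying the conditions of $\mathcal A_m$, with $m\to\infty$. It suffices to find a subsequence along which $\liminf m^{-1}\ln L\ge-E(l)-\epsilon M$.

Choose a subsequence along which the measures giving mass $1/m$ to each rejected $p$-value converge weakly. The limit is dominated by $Q$, so it has a density $\varphi q$ with $0\le\varphi\le1$. For ordered procedures $\varphi$ is of the form $\mathbb I_{[0,t]}$.

Approximation in $L^1(Q)$ by members of $\mathcal D$ shows that $m^{-1}\sum_{i\in\mathcal R}f(x_i)\to\int f\varphi q$ for $f\in\mathcal F$. This extends to all $\psi_u$, since $\psi_u$ is 1-Lipschitz in $u$. The choice $f=1/q$, together with $T_m\le\alpha+\delta_m$, gives (8). Thus (9) holds, and Lemma 1(iii) supplies $u,v,Y,Z$.

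Suppose that $\varphi\ne0$. Choose integers $j_m<lm_1$ with $j_m/m\to Y$. Proposition A1 in Appendix A gives
$$\frac1m\ln\Pr\Big(\sum_{i\in\mathcal R}\theta_i=j_m\Big)\to\int q\varphi\psi_u-uY,$$
$$\frac1m\ln\Pr\Big(\sum_{i\notin\mathcal R}\theta_i=m_1-j_m\Big)\to\int q(1-\varphi)\psi_v-vZ.$$
The two sums are independent, and $m^{-1}\sum_i\ln(k/q)(x_i)\to-D(q\|k)$. Therefore
$$\liminf m^{-1}\ln L\ge-\Phi(q,\varphi,u,v)=-W(q,\varphi).$$

If $\varphi=0$, then $R=o(m)$ and the second condition in $L$ holds automatically. Here (4) gives $u=v$ and $Z=\kappa$. Proposition A1, applied to the whole sum, gives the same inequality. We now use (9) and let $\epsilon\to0$. $\square$

### 2.4. Procedures That Attain the Bound

Put $\epsilon_m=\sqrt{(\ln m)/m}$, and let $N_0(t)$ be the number of null $p$-values in $[0,t]$. By the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [3], in every configuration
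$$\sup_t|N_0(t)-n_0t|\le m\epsilon_m\tag{10}$$
holds with probability at least $1-2m^{-2}$. The *adaptive procedure* rejects every $p$-value that does not exceed some $t\in[0,1]$ with
$$\hat\pi t+\epsilon_m\le(\alpha-2m^{-2})H_m(t),\qquad\text{where }\ \hat\pi=\inf_{0\le s<s'\le1}\frac{H_m(s')-H_m(s)+2\epsilon_m}{s'-s}.\tag{11}$$

**Theorem 2.** *Each of the four classes contains a sequence of procedures with*
$$\lim_{m\to\infty}\frac1m\ln\mathbb P(S_m^*<l)=-E(l).$$
*For $E_B^\circ$ one may take BH, and for $E_A^\circ$ one may take the adaptive procedure.*

**Remark 2.** The guarantees hold for every $m$. The two named procedures do not depend on $\gamma$, $g$ or $l$. Those constructed for $E_A$ and $E_B$ do, and they are randomized.

**Proof of Theorem 2.** By Theorem 1 and a diagonal argument, it suffices to achieve $\mathbb P(S_m^*<l)\le e^{-m\lambda+o(m)}$ for each $0<\lambda<E(l)$. The guarantee is needed only for large $m$, since for the remaining $m$ we may reject nothing.

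*Step 1: construction.* Apply Lemma 2 to each member of the compact set $\mathcal K=\{Q:D(q\|k)\le\lambda\}$. Choose finitely many centres $Q^j$, with associated $n_j,\varphi_j,u_j,v_j,\delta_j$ for $j\ge1$, such that the open balls of radii $\delta_j/2$ cover $\mathcal K$. For a c.d.f. $F$ let
$$\tilde w_j(F)=\min\Big\{1,\Big(2-\frac{2\|F-Q^j\|_\infty}{\delta_j}\Big)_+\Big\},\qquad w_j=\frac{\tilde w_j}{\max\{1,\sum_i\tilde w_i\}}.$$
The weights $w_j$ are Lipschitz in $F$. Their sum is at most one, and it equals one on the union of the balls.

*Rule $j$* uses the cells of level $n_j$. In a cell $I$ containing $N_I$ $p$-values, it rejects a uniformly random subset of size $\lfloor\varphi_j(I)N_I\rfloor$. Our procedure applies rule $j$ with probability $w_j(H_m)$ and rejects nothing with the remaining probability. In the ordered case this procedure is ordered.

Suppose that a rule with $\varphi_j\ne0$ is selected, and let $f$ be the histogram of $H_m$. Then $R$ is determined by $j$ and the data, and $R\ge m\int\varphi_jf-2^{n_j}$. For large $m$, (6) gives
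$$\frac{\alpha R}m\ge c(f)\int\varphi_j+\frac{\delta_j}2.\tag{12}$$

*Step 2: the guarantees.* All error terms in this step are uniform over configurations.

Consider (B), and let $i$ be a true null. Let $H'$ be the empirical c.d.f. with $X_i$ replaced by $0$. It is independent of $X_i$, and $w_j(H_m)\le w_j(H')+O(1/m)$. Given the data, rule $j$ rejects $i$ with probability at most $\varphi_j(X_i)$. By (12), for large $m$,
$$\mathbb E\frac{\mathbb I_{\{i\in\mathcal R\}}}{R\vee1}\le\frac\alpha m\sum_j\big(\mathbb Ew_j(H')+O(1/m)\big)\frac{\int\varphi_j}{\int\varphi_j+\delta_j/2}\le\frac\alpha m.$$
Summing over the true nulls gives (B).

Consider (A). On the event (10) we have $c_A(f)\ge n_0/m-O(\epsilon_m)$. On the same event, given the data and $j$, the expected number of false rejections is at most $n_0\int\varphi_j+O(m\epsilon_m)$. By (12), the conditional FDR is at most
$$\alpha\,\frac{c_A(f)\int\varphi_j+O(\epsilon_m)}{c_A(f)\int\varphi_j+\delta_j/2}.$$
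Since $c_A(f)\int\varphi_j\le1$, for large $m$ this is below $\alpha$ by a fixed positive amount. That margin absorbs the probability $2m^{-2}$ that (10) fails.

*Step 3: the power.* It suffices to bound, in the two-group model, the probability that there are $m_1$ alternatives and $S<lm_1$. In that model the $X_i$ are i.i.d. with density $k$. The union of the balls is a weak neighbourhood of $\mathcal K$, because the members of $\mathcal K$ are continuous. By Sanov's theorem [4], the probability that no rule is selected is at most $e^{-m\lambda+o(m)}$.

Now apply rule $j$, whether or not it is selected, and omit the index $j$. Selection is possible only when the histogram $f$ satisfies (6). A given histogram has probability at most $e^{-mD(f\|k^{(n)})}$. Given the cell of each $p$-value and the random subsets, the labels are independent, with success probabilities $\kappa g^{(n)}/k^{(n)}$.

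Since $u\le v$, the event in question implies
$$uS+v(m_1-S)\ge m_1\big(lu+(1-l)v\big).$$
Apply the exponential Markov inequality to $u$ times the number of rejected alternatives plus $v$ times the number of accepted ones. It shows that the event occurs together with the histogram $f$ with probability at most
$$e^{-m\Phi_n(f,\varphi,u,v)+o(m)}\le e^{-m\lambda+o(m)},$$
uniformly over $f$ satisfying (6). There are finitely many rules and polynomially many histograms, so the first assertion follows.

*Step 4: the two named procedures.* Suppose that the ordered construction selects $\varphi_j=\mathbb I_{[0,t]}\neq0$. Under (B), (6) gives $t\le\alpha H_m(t)$, so BH rejects all $p$-values in $[0,t]$. Under (A), we have $\hat\pi\le c_A(f)+O(\epsilon_m)$, so (6) implies (11) for large $m$. Thus, for every $\lambda$ and all large $m$, the named procedure rejects everything that the constructed one rejects.

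It remains to check that the adaptive procedure satisfies (A). On the event (10) we have $\hat\pi\ge n_0/m$. Hence every $t$ in (11) satisfies $N_0(t)\le(\alpha-2m^{-2})mH_m(t)$, and the FDR is at most $\alpha$. Theorem 1 now gives the limits. $\square$

### 2.5. The Benjamini–Hochberg Procedure Does Not Have the Best Exponent

The next condition adds continuity and positivity to the sufficient condition for (M) given in Lemma 1 of [2].

**Definition 1.** *Condition **(M′)** holds if $g$ is positive and continuous on $(0,1)$, $g(0+)=\infty$, and $tg(t)<G(t)$ on $(0,\alpha)$.*

The $B(a,b)$ densities with $a<1\le b$ satisfy (M′), are strictly decreasing, and have integrable logarithms. Under (M′) the function $G(t)/t$ is strictly decreasing on $(0,\alpha]$. Hence $\alpha K(t)=t$ has a unique positive root $t_*$, and $t_*<\alpha$. The limiting power of BH is $l_*=G(t_*)$, see [2,5].

**Theorem 3.** *Let (M′) hold and let $0<l<l_*$. Then*
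$$0<E_B^\circ(l)<E_B(l)\qquad\text{and}\qquad E_B^\circ(l)<E_A^\circ(l).$$

**Remark 3.** Together with Theorems 1 and 2, this says that some procedures with the guarantee of BH miss the target exponentially less often than BH does. No sequence of ordered procedures with that guarantee can do so.

The reason is given by the following lemma. In the least costly way for BH to fail, the data are denser just above its threshold than just below it.

**Lemma 3.** *Under the assumptions of Theorem 3, let $(q_0,q_1)$ be a minimizer in (7) for $E_B^\circ(l)$, and put $\tau=\tau(q)$. Then*
$$0<\tau<\alpha,\quad \alpha Q(\tau)=\tau,\quad Q_1(\tau)=l,\quad Q_0(\tau)\le\tau,\quad q(\tau+)>q(\tau-).$$

**Proof.** Let $\Gamma_s$ be the convex set of pairs with $Q_1(s)\le l$ and $\alpha Q(t)\le t$ for all $t\ge s$. All its members are feasible in (7). Choose $\tau'\ge\tau$ with $Q_1(\tau')=l$. Our pair lies in both $\Gamma_\tau$ and $\Gamma_{\tau'}$. By strict convexity it is the unique minimizer of $C$ in each of them.

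Put $\omega=(q_0,q_1/g)$. We rearrange and average its two components with respect to Lebesgue measure and $G$, respectively. The following operations do not increase the cost:

- increasing rearrangement, which cannot raise $Q_0$ or $Q_1$ and so keeps the pair in $\Gamma_\tau$;
- averaging over $[0,\tau']$, which keeps it in $\Gamma_{\tau'}$;
- averaging over a sufficiently short interval around a point $t>\tau$ with $\alpha Q(t)<t$, which keeps it in $\Gamma_\tau$.

By uniqueness, $\omega$ is non-decreasing, constant on $(0,\tau')$, and locally constant on $\{t\in(\tau,1):\alpha Q(t)<t\}$. In particular $Q_0(\tau)\le\tau$.

Since $Q_1(\tau')=l>0$, the second component of $\omega$ is positive throughout. Hence $Q(t)/t\to\infty$ as $t\to0$, and $Q(t)<1$ for $t<1$. It follows that $0<\tau<\alpha$ and $\alpha Q(\tau)=\tau$. By (M′), $q(\tau-)<Q(\tau)/\tau=1/\alpha$.

Suppose that $\omega$ is continuous at $\tau$. Then $\alpha Q(t)<t$ just to the right of $\tau$. If there were a first point $s>\tau$ with $\alpha Q(s)=s$, then $s<\alpha$ and $\omega$ would be constant on $(0,s)$. This would make $Q(t)/t$ strictly decreasing on $(0,s]$, which is impossible. So $\omega$ is constant on $(0,1)$. Then $(q_0,q_1)=(1,g)$, which contradicts $l<l_*$.

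Thus $\omega$ jumps at $\tau$. This forces $\tau'=\tau$ and $q(\tau+)>q(\tau-)$. $\square$

**Proof of Theorem 3.** Positivity follows from (7), since $(1,g)$ is not feasible. Let $E$ be $E_B$ or $E_A^\circ$, and suppose that $E(l)=E_B^\circ(l)$. Take $q$ with $V(q)=E(l)$. Since $V\ge V_B^\circ$ pointwise, $q$ also minimizes $V_B^\circ$. Let $\tau$ be its threshold for guarantee (B), and put $\varphi=\mathbb I_{[0,\tau]}$. Then $W(q,\varphi)=E(l)$, and Lemma 3 applies to an optimal splitting of $q$.

In particular $Q(\tau)\le\gamma\tau+\kappa l<\gamma+\kappa l$, so Lemma 1(iii) supplies a maximizer $(u,v)$. The splitting $\kappa q_1=q(\varphi h_u+(1-\varphi)h_v)$ is feasible in (7) and has cost $\Phi(q,\varphi,u,v)=E(l)$. By Lemma 3 again, $\int q\varphi h_u=\kappa l$.

If $E=E_B$, let $\varphi_\epsilon$ be the indicator of $[0,\tau-\epsilon]\cup[\tau,\tau+\epsilon]$. For small $\epsilon$ the jump of $q$ gives
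$$\alpha\int\varphi_\epsilon q>\alpha Q(\tau)=\tau=\int\varphi_\epsilon,$$
so $\varphi_\epsilon$ is admissible. If $E=E_A^\circ$, let $\varphi_\epsilon=\mathbb I_{[0,\tau+\epsilon]}$. This is admissible for small $\epsilon$, because $q$ is not constant and so $c_A(q)<1$. In both cases, for every bounded $f$ that is positive and continuous at $\tau$,
$$\int\varphi_\epsilon qf>\int\varphi qf\qquad\text{for small }\epsilon.\tag{13}$$

If $u<v$, then (13) with $f=\psi_v-\psi_u$ gives $\Phi(q,\varphi_\epsilon,u,v)>E(l)$. If $u=v$, then $\Phi(q,\varphi_\epsilon,u,v)=E(l)$. Its partial derivative in $u$ is $\kappa l-\int\varphi_\epsilon qh_u$, which is negative by (13), so a small decrease of $u$ increases $\Phi$. In either case $V(q)>E(l)$, a contradiction. $\square$

We now show that under (B) the relative gain disappears near the limit. By (M′) we have $k(t_*)<1/\alpha$. Put
$$\mu=\frac{g(t_*)}{1/\alpha-k(t_*)},\qquad\sigma^2=\gamma\mu^2t_*(1-t_*)+\frac{(1+\mu\kappa)^2}{\kappa}\,l_*(1-l_*).$$

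**Theorem 4.** *Let (M′) hold and let $g$ be strictly decreasing. As $l\uparrow l_*$,*
$$E_B(l)\sim E_B^\circ(l)\sim\frac{(l_*-l)^2}{2\sigma^2}.$$

**Proof.** With $\chi=\mathbb I_{[0,t_*]}$ and small $\epsilon>0$, take
$$q_0=1-\epsilon\mu(\chi-t_*),\qquad q_1=g\big(1-\epsilon(\mu+1/\kappa)(\chi-l_*)\big).$$
The cost of this pair is $\epsilon^2\sigma^2/2+o(\epsilon^2)$. The function $g+\mu(k-1/\alpha)$ is positive before $t_*$ and negative after it, and its integral over $[0,t_*]$ is $l_*$. By dominated convergence, every $\varphi$ admissible under (B) therefore satisfies
$$\int\varphi q_1\le\int\big(q_1+\mu(q-1/\alpha)\big)_+=l_*-\epsilon\sigma^2+o(\epsilon).$$
Choose $\epsilon\sim(l_*-l)/\sigma^2$ so that the right-hand side is at most $l$. Lemma 1(ii) gives $E_B(l)\le(1+o(1))(l_*-l)^2/(2\sigma^2)$.

Conversely, take a minimizer from Lemma 3, with cost $C=E_B^\circ(l)\to0$. By Pinsker's inequality, $\Delta_0=Q_0(\tau)-\tau$ and $\Delta_1=Q_1(\tau)-G(\tau)$ are $O(\sqrt C)$. From $Q_1(\tau)=l$ we get $\tau\to t_*$. From $\alpha Q(\tau)=\tau$ and $k(t_*)\ne1/\alpha$ we then get $\tau-t_*=O(\sqrt C)$.

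The function $G(t)+\mu(K(t)-t/\alpha)$ has value $l_*$ and derivative zero at $t_*$. Hence
$$l=Q_1(\tau)+\mu\big(Q(\tau)-\tau/\alpha\big)=l_*+\mu\gamma\Delta_0+(1+\mu\kappa)\Delta_1+o(\sqrt C).$$
By the log-sum inequality,
$$C\ge\gamma\,d(Q_0(\tau),\tau)+\kappa\,d(Q_1(\tau),G(\tau))=(1+o(1))\Big(\frac{\gamma\Delta_0^2}{2t_*(1-t_*)}+\frac{\kappa\Delta_1^2}{2l_*(1-l_*)}\Big).$$
The Cauchy–Schwarz inequality now yields $l_*-l\le(1+o(1))\sigma\sqrt{2C}$. Since $E_B^\circ\le E_B$, the proof is complete. $\square$

## 3. Workflow

A ceiling on the exponent of every FDR controlling procedure can be computed without solving (2). Given $\alpha,\gamma,g$ and $l$:

1. compute $t_l=\alpha\kappa l/(\gamma(1-\alpha))$ and check that $t_l\le l$;
2. choose a non-increasing density $q_1$ with $Q_1(t_l)\le l$, for example a Beta density;
3. report $\kappa D(q_1\|g)$, minimized over the choices tried.

**Proposition 2.** *For every such $q_1$ we have $E_A(l)\le\kappa D(q_1\|g)$.*

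**Proof.** Put $q=\gamma+\kappa q_1$, so that $c_A(q)\ge\gamma$. Let $\varphi\ne0$ be admissible and put $t=\int\varphi$. Since $q_1$ is non-increasing, $\int\varphi q_1\le Q_1(t)$. Admissibility then gives $\gamma t<\alpha\gamma t+\alpha\kappa Q_1(t)$, that is, $Q_1(t)/t>l/t_l$. By concavity $t<t_l$, and so $\int\varphi q_1\le l$. Lemma 1(ii) gives $V(q)\le C(1,q_1)$. $\square$

## 4. Results

We first apply the workflow to the setting of Table 3 in [2], where $\alpha=0.05$, $\gamma=0.9$ and the alternative is $B(0.1,2)$. For $l=0.55$ we have $t_l=0.003216\ldots$ The c.d.f. of $B(1/8,2)$ at this point is at most $\frac98t_l^{1/8}<0.55$. Therefore
$$E_A(0.55)\le0.1\Big(\ln\frac{0.140625}{0.11}-\frac29\Big)<0.00234 .$$
In this model, every sequence of procedures satisfying (A) has power below $0.55$ with probability at least $e^{-0.00234m}$ for all large $m$.

The second example shows that the gap in Theorem 3 is not bounded by any constant factor.

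**Proposition 3.** *Fix $\gamma$ and $l=1/4$. There is $c_\gamma>0$ such that, for every sufficiently small $\alpha$, some strictly decreasing density $g$ with integrable logarithm satisfies (M′), $l<l_*$ and*
$$E_B(l)\ge c_\gamma\,\alpha^{-1/2}E_B^\circ(l)>0.$$

**Proof.** Put $\eta=\sqrt\alpha$, $t_1=\alpha\kappa(1+\eta)$ and $t_0=\eta^2t_1$. Let $G_0$ be the mixture of the uniform laws on $[0,t_0]$ and $[0,t_1]$ with weights $\eta$ and $1-\eta$. Smooth the two steps of its density and mix in a small multiple of $B(1/2,1)$. This gives a strictly decreasing $g$ with integrable logarithm, satisfying (M′) and $\|G-G_0\|_\infty\le\eta^2$. Since $G(t_1/3)=(1+2\eta)/3+O(\eta^2)$, we have $t_*>t_1/3$ and $l_*>1/3$.

*The exponent of BH.* Put $s=\alpha\kappa(l+\eta)$ and $q_0=1$. Obtain $q_1$ by rescaling $g$ separately on $[0,s]$ and $(s,1]$ so that $Q_1(s)=l$. For $s\le t\le t_1$,
$$Q_1(t)=l+(1-l)\frac{t-s}{t_1-s}+O(\eta^2)=\frac t{\alpha\kappa}-\eta+O(\eta^2),$$
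so that $Q(t)<t/\alpha$. For $t\ge t_1$ we have $Q(t)\le\gamma t+\kappa\le t/\alpha$. The pair is thus feasible in (7). As $G(s)=l+O(\eta)$, we obtain $E_B^\circ(l)\le\kappa\,d(l,G(s))=O(\eta^2)$.

*The best exponent.* We have $G(t_0)=\eta+O(\eta^2)$, $1-G(t_1)\le\eta^2$ and $t_1=O(\eta^2)$. Also
$$\frac{d(0.9\eta,G(t_0))}{\eta}\to0.9\ln0.9+0.1>\frac1{200}.$$
By the log-sum inequality, for small $\eta$ every pair of cost at most $\kappa\eta/200$ therefore satisfies
$$Q_1(t_0)\ge0.9\eta,\qquad Q_1(t_1)\ge1-0.1\eta,\qquad Q_0(t_1)\le\eta.\tag{14}$$

Suppose that $V_B(q)\le\kappa\eta/200$. By Lemma 1(ii) with $\varphi=0$, some splitting of $q$ satisfies (14). Now let $\varphi$ equal $1$ on $[0,t_0]$, $1/3$ on $(t_0,t_1]$ and $0$ elsewhere. Then
$$\alpha\int\varphi q\ge\frac{\alpha\kappa(1+1.7\eta)}3>\frac{\alpha\kappa(1+\eta)(1+2\eta^2)}3=\int\varphi .$$
So $\varphi$ is admissible, and $W(q,\varphi)\le\kappa\eta/200$. The minimizer $(y,z)$ of Lemma 1(i) yields another splitting that satisfies (14). For this splitting, however,
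$$\gamma Q_0(t_1)\ge\int q\varphi(1-y)\ge\frac\kappa3-\frac\kappa4,$$
which contradicts (14) for small $\eta$. Hence $E_B(l)\ge\kappa\eta/200$, and the claim follows. $\square$

## 5. Discussion

### 5.1. Related Work

The limiting behaviour of BH is described in [5,6]. A law of the iterated logarithm is proved in [7], central limit theorems in [8], and exact finite-sample formulas in [9]. The probability that the power exceeds a target is studied in [10] under the name $\lambda$-power. The closest work is [2], whose exponential bounds prompted our question. These results concern particular procedures. For BH alone, formula (7) is the one suggested by Sanov's theorem. Our contribution is the comparison with all other procedures.

Lower bounds for classes of procedures are known for expected losses. Sparse models are treated in [11–13]. Nie and Wu [14] find the optimal asymptotic trade-off between false discovery and false non-discovery rates in the two-group model. Rosset et al. [15] optimize power under strong error control by linear programming. To our knowledge, the best exponent for the probability of missing a power target has not been determined before.

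Several ingredients are borrowed:

- The combination of a change of measure with a rule based on the empirical distribution follows Hoeffding's treatment of optimal tests [16].
- The expression of the FDR through posterior null probabilities is standard, see [17].
- The adaptive procedure combines the plug-in idea of [18] with confidence envelopes in the manner of [19].
- Bounding the contribution of each null by $\alpha/m$ is the basis of conditional calibration [20].
- Rejection regions other than an initial interval appear in [7], where they serve to raise the limiting power. In Theorem 3 they help even when the density is decreasing.

### 5.2. Considerations about Our Work

Our results concern exponents as $m\to\infty$. They do not replace the finite-sample bounds of [2], and we make no claim about the size of the gain for a given $m$. In general the exponent (2) is a variational quantity rather than a closed formula. The unordered procedures come from a compactness argument and are not proposed for routine use. Their guarantees, and that of the adaptive procedure, require independence and exactly uniform nulls.

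One question remains open. We do not know whether a single sequence of procedures satisfying (B), chosen without reference to $\gamma$, $g$ and $l$, can have a larger exponent than BH in all the Beta models above at once.

## Abbreviations

BH: Benjamini–Hochberg; c.d.f.: cumulative distribution function; FDR: false discovery rate.

## Appendix A. A Local Estimate for Sums of Bernoulli Variables

We use Darroch's theorem [21]: if a sum of independent Bernoulli variables has an integer mean, then this integer is a mode of the sum.

**Proposition A1.** *Let $\Sigma_m$ be a sum of at most $m$ independent Bernoulli variables. Suppose that $\Lambda_m(u)=m^{-1}\ln\mathbb Ee^{u\Sigma_m}$ converges for all real $u$ to a differentiable, strictly convex function $\Lambda$. If $j_m$ are integers with $j_m/m\to\Lambda'(u)$, then*
$$\frac1m\ln\Pr(\Sigma_m=j_m)\to\Lambda(u)-u\Lambda'(u).$$

**Proof.** By convexity, $\Lambda_m\to\Lambda$ locally uniformly and $\Lambda_m'\to\Lambda'$ pointwise. Since $\Lambda'$ is strictly increasing, for large $m$ there are $u_m\to u$ with $\Lambda_m'(u_m)=j_m/m$. After tilting by $e^{u_m\Sigma_m}$, the summands are still independent Bernoulli variables, and their sum has mean $j_m$. The tilted probability of $\{\Sigma_m=j_m\}$ therefore lies in $[1/(m+1),1]$. The original probability equals the tilted one multiplied by $e^{m\Lambda_m(u_m)-u_mj_m}$. $\square$

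## References

1. Benjamini, Y.; Hochberg, Y. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B* **1995**, *57*, 289–300.
2. Palejev, D.; Savov, M. On the convergence of the Benjamini–Hochberg procedure. *Mathematics* **2021**, *9*, 2154.
3. Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **1990**, *18*, 1269–1283.
4. Dembo, A.; Zeitouni, O. *Large Deviations Techniques and Applications*, 2nd ed.; Springer: New York, NY, USA, 1998.
5. Ferreira, J.A.; Zwinderman, A.H. On the Benjamini–Hochberg method. *Ann. Statist.* **2006**, *34*, 1827–1849.
6. Genovese, C.; Wasserman, L. Operating characteristics and extensions of the false discovery rate procedure. *J. R. Stat. Soc. Ser. B* **2002**, *64*, 499–517.
7. Chi, Z. On the performance of FDR control: Constraints and a partial solution. *Ann. Statist.* **2007**, *35*, 1409–1431.
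8. Neuvial, P. Asymptotic properties of false discovery rate controlling procedures under independence. *Electron. J. Stat.* **2008**, *2*, 1065–1110.
9. Roquain, E.; Villers, F. Exact calculations for false discovery proportion with application to least favorable configurations. arXiv:1002.2845.
10. Izmirlian, G. Average power and λ-power in multiple testing scenarios when the Benjamini–Hochberg false discovery rate procedure is used. arXiv:1801.03989.
11. Arias-Castro, E.; Chen, S. Distribution-free multiple testing. arXiv:1604.07520.
12. Rabinovich, M.; Ramdas, A.; Jordan, M.I.; Wainwright, M.J. Optimal rates and tradeoffs in multiple testing. arXiv:1705.05391.
13. Abraham, K.; Castillo, I.; Roquain, E. Sharp multiple testing boundary for sparse sequences. arXiv:2109.13601.
14. Nie, Y.; Wu, Y. Large-scale multiple testing: Fundamental limits of false discovery rate control and compound oracle. arXiv:2302.06809.
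15. Rosset, S.; Heller, R.; Painsky, A.; Aharoni, E. Optimal and maximin procedures for multiple testing problems. *J. R. Stat. Soc. Ser. B* **2022**, *84*, 1105–1128.
16. Hoeffding, W. Asymptotically optimal tests for multinomial distributions. *Ann. Math. Stat.* **1965**, *36*, 369–401.
17. Sun, W.; Cai, T.T. Oracle and adaptive compound decision rules for false discovery rate control. *J. Am. Stat. Assoc.* **2007**, *102*, 901–912.
18. Storey, J.D.; Taylor, J.E.; Siegmund, D. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. *J. R. Stat. Soc. Ser. B* **2004**, *66*, 187–205.
19. Genovese, C.; Wasserman, L. A stochastic process approach to false discovery control. *Ann. Statist.* **2004**, *32*, 1035–1061.
20. Fithian, W.; Lei, L. Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* **2022**, *50*, 3091–3118.
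21. Darroch, J.N. On the distribution of the number of successes in independent trials. *Ann. Math. Stat.* **1964**, *35*, 1317–1321.
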